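# Minimax Rates for Learning Strongly Mixing State-Space Models with Arbitrary Latent Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentiable particle filters built from normalizing flows aim to learn an entire state-space model from data. We determine how much data this takes for strongly mixing models whose measurement densities are bounded above and below. The latent space is arbitrary, and no regularity in the latent state is assumed. If the measurement densities are $s$-Hölder on $[0,1]^d$, the minimax Kullback–Leibler risk per observation, given one trajectory of length $T$, has exact order $T^{-2s/(2s+d)}$. This is the rate for estimating a single density from independent samples. The same rate governs learning the filter mean from labeled data. For observations with $\ell$ possible values, the minimax Kullback–Leibler risk is $T^{-1}\exp\{(2+o(1))\sqrt{\log\ell\,\log T}\}$. When $s>d/2$, maximizing the evidence lower bound of an $N$-particle filter with multinomial resampling, over any family of such models, attains the optimal rate up to $O(1/N)$ and the approximation and optimization errors.

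**Index Terms.** State-space models, differentiable particle filters, normalizing flows, minimax estimation, metric entropy.

## I. Introduction

Particle filters approximate the posterior distribution of a latent Markov state once its dynamic and measurement models are specified [2]. When these models are known up to finitely many parameters, likelihood theory describes how well the parameters can be estimated [3].

Differentiable particle filters go further and learn both models with neural networks [4], [5]. Chen and Li [1] build every component from normalizing flows. Their aims are to avoid predefined distribution families and to permit likelihood-based training without ground-truth states. Their convergence result fixes the model and lets the number of particles grow. It leaves open how much data the learning requires.

There are two reasons to expect a discouraging answer. The transition density of a $d_{\mathcal X}$-dimensional state is a function of $2d_{\mathcal X}$ unobserved variables. Moreover, the observations have infinite memory, and truncating it at accuracy $\epsilon$ leaves a function of about $d\log(1/\epsilon)$ variables.

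We show that neither feature affects the rate for Hölder measurement densities. Throughout, the latent chain is strongly mixing and the measurement density is bounded above and below. Our results are the following.

- For $s$-Hölder measurement densities on $[0,1]^d$, the predictive distributions of all such models, on all latent spaces together, have metric entropy $O(\epsilon^{-d/s})$. This is the order for a single Hölder density.
- The minimax rate is $T^{-2s/(2s+d)}$, with no logarithmic factor. It holds for learning the law of the observations without labels, and for learning the filter mean with labels.
- For an alphabet of size $\ell$, the minimax rate for learning the law of the observations is $T^{-1}\exp\{(2+o(1))\sqrt{\log\ell\,\log T}\}$.
- For $s>d/2$ and multinomial resampling, training on the evidence lower bound obeys a risk bound that involves neither the latent dimension nor the number of parameters.

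These results are statistical and give no efficient optimization algorithm. Without labels they concern the law of the observations, since the latent state is not identifiable. The constants depend on the mixing constant, which in concrete models may grow exponentially with $d_{\mathcal X}$.

Section II formulates the problem and Section III collects background. Section IV introduces the representation behind the proofs, Section V states the results, and Section VI concludes. The appendices contain the proofs.

### A. Related Work

Convergence results for differentiable resampling [1], [5], [6] control the Monte Carlo error for a given model. The particle evidence lower bound was introduced in [7]–[9].

The closest statistical results concern finitely many hidden states. Nonparametric measurement densities can then be handled at the i.i.d. rate up to logarithms [10], [11]. Lehéricy's oracle inequality [11] allows the true state space to be infinite, but then contains the error of the best finite-state approximation. For $k$ states and $\ell$ symbols, Han, Jiang and Wu [12] obtain prediction risk $O((k^2+k\ell)\log T/T)$ without any mixing condition. This bound grows with $k$, whereas ours hold uniformly over finite and infinite state spaces.

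For general state spaces, [13] proves consistency in nonparametric translation models, and [14] bounds the loss caused by predicting from a short window. Nonparametric rates for fully observed dynamics appear in [15]. We know of no earlier sharp rate for a general latent space with both kernels unknown.

Writing likelihoods as operator products is standard in spectral learning [16]–[18], and our symmetric factorization is inspired by balanced model reduction [19]. We also use hyperbolic cross approximation [20], the entropy of Hölder balls [21], and the usual passage from entropy to risk [22], [23]. The new steps are a self-improving bound on the dimension of the set of all filters (Lemma B.1) and a time-uniform comparison of models on different latent spaces (Lemma B.2).

## II. Problem Statement

Let $\mathcal X$ be a standard Borel space with a probability measure $\mu$. Let $\mathcal Y$ be $[0,1]^d$ or a finite set, and let $dy$ denote its uniform distribution. A model $P$ consists of $(\mathcal X,\mu)$, an arbitrary initial law $\pi$, and measurable densities $f,g$:
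$$
x_0\sim\pi,\qquad x_t\mid x_{t-1}\sim f(x_{t-1},x_t)\,\mu(dx_t),\qquad y_t\mid x_t\sim g(y_t|x_t)\,dy_t\qquad(t\ge1).
$$
All of these objects, including $\mathcal X$, are unknown.

A *word* $w$ is a finite sequence of observations, and $|w|$ is its length. We write $p(w)$ for the density of $y_{1:|w|}$ at $w$, with $p(\varnothing)=1$. The predictive density is $p(y|w)=p(wy)/p(w)$.

From one trajectory $y_{1:T}$, an estimator produces a law $\hat Q$ for the observation process, which need not come from a state-space model. Its loss is
$$
D_T(P,\hat Q)=\frac1T\,\mathrm{KL}\big(P_{1:T}\,\|\,\hat Q_{1:T}\big).
$$
This is its average excess logarithmic loss in predicting a fresh trajectory.

In the labeled problem we also observe $z_t=\psi(x_t)$, for an unknown measurable $\psi:\mathcal X\to[-1,1]$. An example is a rescaled coordinate of the state. The target is the filter mean
$$
\Phi(w)=\mathbb E[\psi(x_{|w|})\mid y_{1:|w|}=w].
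$$

## III. Preliminaries

### A. Particle Filters and the Evidence Lower Bound

Consider a model $Q_\theta$ with likelihood $q_\theta$, and a proposal with parameter $\phi$. An $N$-particle filter with multinomial resampling at every step returns $\hat q^N_{\theta,\phi}$, the product over time of its average unnormalized weights. The evidence lower bound (ELBO) is
$$
\mathcal L_N(\theta,\phi)=\mathbb E\big[\log\hat q^N_{\theta,\phi}\mid y_{1:T}\big]\le\log q_\theta(y_{1:T}).\tag{1}
$$
The inequality follows from unbiasedness [2] and Jensen's inequality. The bootstrap proposal samples from the model's own transition kernel.

### B. Flow-Based Models

We call a model on $\mathcal X=[0,1]^{d_{\mathcal X}}$, with $\mu$ uniform, *flow-based* if $\pi$, $f(x,\cdot)$ and $g(\cdot|x)$ are images of uniform noise under diffeomorphisms of the respective cubes that depend smoothly on $x$. Every model with smooth positive densities is of this kind, by successive conditional quantile transforms.

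### C. Entropy and Widths

The entropy $H(\epsilon)$ of a pseudometric space is the logarithm of the smallest size of an $\epsilon$-net. A ball of radius $R$ in a $D$-dimensional normed space has entropy at most $D\log(1+2R/\epsilon)$.

For a subset $W$ of a Hilbert space, the Kolmogorov width is
$$
\operatorname{wid}_r(W)=\inf_{\dim E\le r}\ \sup_{h\in W}\operatorname{dist}(h,E).
$$
If $K$ is a compact operator with singular values $s_1(K)\ge s_2(K)\ge\cdots$, then
$$
\operatorname{wid}_{r+j}(KW)\le s_{j+1}(K)\operatorname{wid}_r(W).\tag{2}
$$
To see this, approximate $Kh$ by $K\Pi_Eh+K_j(h-\Pi_Eh)$, where $\Pi_E$ projects onto $E$ and $K_j$ is the best rank-$j$ approximation of $K$.

## IV. A Symmetric Operator Form of State-Space Models

Suppose that $f\le\sigma$ and that $g$ is bounded. Put $\nu=(\mu+\pi)/2$ and define operators on $L^2(\nu)$ by
$$
(Fh)(x)=\int f(x,x')h(x')\,\mu(dx'),\qquad (G(y)h)(x)=g(y|x)h(x).
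$$
With respect to $\nu$, the kernel of $F$ is a transition density bounded by $2\sigma$. Its squared Hilbert–Schmidt norm is therefore at most $2\sigma$. Splitting the singular value decomposition evenly gives $F=F_1F_2$ with
$$
s_j(F_1)=s_j(F_2)\le(2\sigma/j)^{1/4}.\tag{3}
$$

Set $A(y)=F_2G(y)F_1$, and define forward and backward vectors by
$$
u_\varnothing=F_1^*\frac{d\pi}{d\nu},\quad u_{wy}=A(y)^*u_w,\qquad v_\varnothing=F_21,\quad v_{yw}=A(y)v_w.\tag{4}
$$
Then $p(ww')=\langle u_w,v_{w'}\rangle$ for all words $w,w'$. Let $\varphi_w$ be the $\nu$-density of the filter after observing $w$, and let $b_w(x)$ be the likelihood of $w$ given $x_0=x$. By induction,
$$
u_w=p(w)F_1^*\varphi_w,\qquad v_{yw}=F_2G(y)b_w.\tag{5}
$$

The normalized vectors form the sets
$$
U=\{u_w/p(w)\},\qquad V=\{v_w/p(w)\}.
$$
By (4), each set is generated from itself by one more observation. Each such step passes through the compact factors (3), which improves the decay of the widths. We will show that the decay ends up strictly faster than that of a Hölder ball. As a result, successive latent directions cost a summable amount of entropy.

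## V. Theoretical Analysis

Fix $\sigma>1$, $B>1$ and an integer $m\ge1$.

**Assumption V.1 (strong mixing).** The transition density satisfies $f\le\sigma$, and the $m$-step transition density is everywhere at least $1/\sigma$.

**Assumption V.2.** We have $1/B\le g\le B$, and one of the following holds.

- **(H)** $\mathcal Y=[0,1]^d$ and $\|g(\cdot|x)\|_{C^s}\le B$ for every $x$, where $s>0$.
- **(F)** $\mathcal Y$ has $\ell\ge2$ elements.

With $r=\lceil s\rceil-1$, the $C^s$ norm is the maximum of the sup norms of the derivatives of order at most $r$ and the $(s-r)$-Hölder seminorms of those of order $r$.

Assumption V.1 is the usual condition for time-uniform filter stability [2], [3]. The dynamic model of [1] applies a flow $\mathcal T$ to a sample from a base kernel. If that kernel has density in $[1/\sigma,\sigma]$ with respect to some $\mu_0$, the assumption holds for *every* flow $\mathcal T$, with $\mu$ the image of $\mu_0$. This covers Gaussian base kernels with fixed covariance and bounded means truncated to a cube, but not untruncated Gaussian random walks.

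Let $\mathcal M$ be the class of all models satisfying both assumptions. The positive constants $c,C$ and $\tau<1$ depend only on the parameters of $\mathcal M$. We compare models by their predictions after arbitrarily long histories:
$$
\Delta(P,Q)=\sup_{w,y}|p(y|w)-q(y|w)|.
$$

**Theorem V.1.** *The entropy of $(\mathcal M,\Delta)$ satisfies, as $\epsilon\to0$,*
$$
H(\epsilon)\le C\epsilon^{-d/s}\ \text{ under (H)},\qquad H(\epsilon)\le\exp\Big\{(1+o(1))\sqrt{8\log\ell\,\log(1/\epsilon)}\Big\}\ \text{ under (F)}.
$$

Under (H), the i.i.d. models alone have entropy of this order [21].

**Theorem V.2.** *Let $R_T=\inf_{\hat Q}\sup_{P\in\mathcal M}\mathbb E\,D_T(P,\hat Q)$. Under (H),*
$$
c\,T^{-2s/(2s+d)}\le R_T\le C\,T^{-2s/(2s+d)}.
$$
*Under (F),*
$$
R_T=\frac1T\exp\Big\{(2+o(1))\sqrt{\log\ell\,\log T}\Big\}.
$$
*Under (F), and under (H) with $s>d/2$, the upper bound is attained by every estimator that maximizes the log-likelihood over all of $\mathcal M$ to within $1$.*

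**Theorem V.3.** *Assume (H) with $s>d/2$, and let $P\in\mathcal M$. Consider any family of particle filters as in Section III-A whose models $Q_\theta$ lie in $\mathcal M$, and which includes the bootstrap proposal for each $\theta$. If $(\hat\theta,\hat\phi)$ maximizes $\mathcal L_N$ to within $T\varrho$, then*
$$
\mathbb E\,D_T(P,Q_{\hat\theta})\le C\Big(T^{-2s/(2s+d)}+\frac1N+\varrho+\inf_\theta D_T(P,Q_\theta)\Big).
$$
*Suppose also that $m=1$, and fix any $d_{\mathcal X}\ge1$. For the family of all flow-based models of that dimension that satisfy the assumptions with $2B$ in place of $B$, the bound holds and the infimum is zero.*

Thus the latent part of the model needs no regularization beyond Assumption V.1. The theorem uses (1), so it does not cover the biased optimal transport resampler of [1], [5].

**Theorem V.4.** *Assume (H). Let $\hat\Phi$ range over estimators based on $(y_t,z_t)_{t\le T}$, and let $y'_{1:T}$ be an independent trajectory. Then*
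$$
\inf_{\hat\Phi}\ \sup_{P\in\mathcal M,\ \psi}\ \frac1T\sum_{t=1}^T\mathbb E\big(\hat\Phi(y'_{1:t})-\Phi(y'_{1:t})\big)^2\asymp T^{-2s/(2s+d)}.
$$
*If $s>d/2$, this rate is attained by minimizing the total squared training error, to within $1$, over the exact filter means of all pairs $(P,\psi)$.*

Theorem V.1 is proved in Appendix B, Theorem V.2 in Appendices C and D, and the remaining two in Appendix E.

## VI. Conclusion

For strongly mixing models with bounded positive Hölder measurement densities, learning the law of the observations is as hard as estimating one density, up to a constant. For finite alphabets, an unrestricted latent space costs a subpolynomial factor, and we found the leading constant in its exponent. Unbounded observation spaces, weaker mixing conditions and efficient algorithms that attain these rates remain open.

## Appendix A: Mixing Background

The following facts are standard [3].

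**Lemma A.1.** *Every $P\in\mathcal M$ has these properties.*

*(a) $c\,p(w)\le b_w(x)\le C\,p(w)$, and $c\,p(w)p(w')\le p(ww')\le C\,p(w)p(w')$.*

*(b) The laws of $x_t$ given $y_{1:t}=w$ and $x_0=x$, for different $x$, are within $C\tau^t$ in total variation. The same holds without conditioning on the observations.*

*(c) $|p(y|w'w)-b_{wy}(x)/b_w(x)|\le C\tau^{|w|}$ for all $w',w,y,x$.*

*Proof.* Put $C_1=\sigma B^m$. For $|w|<m$ we have $B^{-m}\le b_w\le B^m$. Otherwise, the joint density of $(y_{1:m},x_m)$ given $x_0$ lies in $[1/C_1,C_1]$, so $b_w(x)$ is within a factor $C_1$ of $\mu(b_{w_{>m}})$. Both $p(w)$ and $p(w'w)/p(w')$ are averages of $b_w$. This proves (a).

Given the observations, the state is an inhomogeneous Markov chain. Its first $m$-step transition density is at least $C_1^{-2}b_{w_{>m}}(x_m)/\mu(b_{w_{>m}})$, and later ones satisfy the analogous bound. Doeblin's contraction gives (b). For the unconditioned chain it applies directly.

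Finally, $b_{wy}(x)/b_w(x)=\mathbb E[b_y(x_t)\mid y_{1:t}=w,x_0=x]$, and $p(y|w'w)$ is an average of this function of $x$. Hence (b) implies (c). ∎

## Appendix B: Proof of Theorem V.1

We prove three lemmas and then count. Under (H), put $\alpha=s/d$. On each dyadic cube of side $2^{-j}$, replace $g(\cdot|x)$ by its Taylor polynomial of degree $\lceil s\rceil-1$ at the center. Let $G_j(y)$ be the resulting multiplication operator, and set $D_0=G_0$ and $D_j=G_j-G_{j-1}$. Then
$$
\|G(y)-G_j(y)\|+\|D_j(y)\|\le C2^{-js}.\tag{6}
$$
The map $y\mapsto D_j(y)$ is a piecewise polynomial with at most $C2^{jd}$ operator coefficients.

**Lemma B.1.** *For each $P\in\mathcal M$ there are mutually orthogonal subspaces $\mathbb H_0,\mathbb H_1,\ldots$ of $L^2(\nu)$ whose closed sum contains $U\cup V$. They satisfy $\dim\mathbb H_k\le n_k$, and their projections satisfy $\|\Pi_kh\|\le\lambda_k$ for all $h\in U\cup V$, where*
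$$
\begin{aligned}
&n_k=C2^k,&&\lambda_k=C2^{-k(\alpha+1/8)}&&\text{under (H)},\\
&n_k=C(k+1)\ell^k,&&\lambda_k=C^{k+1}\ell^{-k^2/4}&&\text{under (F)}.
\end{aligned}
$$

*Proof.* Since $\varphi_w\le2\sigma B^2$, (5) and Lemma A.1(a) show that $U$ and $V$ lie in a ball of radius $C$. Write $\mathcal GW=\{G(y)h:y\in\mathcal Y,\ h\in W\}$. The ratios $p(w)/p(wy)$ and $p(w)/p(yw)$ are bounded, so (4) gives
$$
V\subset\{v_\varnothing\}\cup[0,C]\cdot F_2\mathcal GF_1V,\qquad U\subset\{u_\varnothing\}\cup[0,C]\cdot F_1^*\mathcal GF_2^*U.\tag{7}
$$
We bound the widths of $V$. The argument for $U$ is the same.

*Case (H).* Suppose that $\operatorname{wid}_r(V)\le Cr^{-a}$ for all $r\ge1$, which holds for $a=0$. The set $W=F_1V$ satisfies the same bound. Choose projections $\Lambda_i$ of rank at most $2^{id}$ with $\|h-\Lambda_ih\|\le C2^{-ida}$ on $W$. The vectors
$$
\sum_{j=0}^JD_j(y)\Lambda_{J-j}h,\qquad y\in\mathcal Y,\ h\in W,
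$$
lie in one space of dimension at most $C(J+1)2^{Jd}$. By (6), each differs from $G(y)h$ by at most
$$
C2^{-Jd\alpha}+C\sum_{j=0}^J2^{-jd\alpha}2^{-(J-j)da}\le C(J+1)2^{-Jd\min(a,\alpha)}.
$$
Absorbing logarithms, we get $\operatorname{wid}_r(\mathcal GW)\le Cr^{1/8-\min(a,\alpha)}$. By (2) and (3), applying $F_2$ gains a factor $r^{-1/4}$. So (7) lets us replace $a$ by $\min(a,\alpha)+1/8$. After $\lceil8\alpha\rceil+1$ rounds,
$$
\operatorname{wid}_r(V)\le Cr^{-\alpha-1/8}.
$$

*Case (F).* Here $\operatorname{wid}_{\ell r}(\mathcal GW)\le B\operatorname{wid}_r(W)$. Applying (2) to both factors in (7) gives
$$
\operatorname{wid}_{1+\ell(r+j)+j}(V)\le Cj^{-1/2}\operatorname{wid}_r(V).
$$
Take $r=r_k=3k\ell^k$ and $j=\ell^k$, so that the index on the left is at most $r_{k+1}$. By induction, $\operatorname{wid}_{r_k}(V)\le C^{k+1}\ell^{-k(k-1)/4}$.

In either case, choose $E_k$ of dimension at most $n_k$ that achieves these bounds for both $U$ and $V$, with $r=2^k$ or $r=r_k$ respectively. Let $\mathbb H_k$ be the orthogonal complement of $E_0+\dots+E_{k-1}$ in $E_0+\dots+E_k$. For $k\ge1$ we have $\|\Pi_kh\|\le\operatorname{dist}(h,E_{k-1})$, and the claim follows. ∎

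Embed each $\mathbb H_k$ isometrically in $\mathbb R^{n_k}$. Compress $A(y)$ to $\bigoplus_k\mathbb H_k$ and extend it by zero. The recursions in (4) survive, because every $u_w$ and $v_w$ lies in this sum. All models are now represented on the same space $\bigoplus_k\mathbb R^{n_k}$. Write $A_{kl}(y)=\Pi_kA(y)\Pi_l$.

Fix $\vartheta\in(0,1)$ and put $\kappa_k=\lambda_k^{1-\vartheta}$. Constants in the rest of this appendix may depend on $\vartheta$.

**Lemma B.2.** *Suppose that $P,\tilde P\in\mathcal M$ satisfy*
$$
\sum_{k,l}\kappa_k\kappa_l\sup_y\|A_{kl}(y)-\tilde A_{kl}(y)\|+\sum_k\kappa_k\big(\|\Pi_k(u_\varnothing-\tilde u_\varnothing)\|+\|\Pi_k(v_\varnothing-\tilde v_\varnothing)\|\big)\le\delta.\tag{8}
$$
*Then $\Delta(P,\tilde P)\le C\delta$.*

*Proof.* Since $\Delta\le B$, we may assume that $\delta$ is small. Let $|w|=t$. Telescoping $\langle u_{w_{\le i}},\tilde v_{w_{>i}}\rangle$ over $i$ gives
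$$
p(w)-\tilde p(w)=\langle u_\varnothing-\tilde u_\varnothing,\tilde v_w\rangle+\sum_{i=1}^t\big\langle u_{w_{<i}},(A-\tilde A)(w_i)\,\tilde v_{w_{>i}}\big\rangle+\langle u_w,v_\varnothing-\tilde v_\varnothing\rangle.\tag{9}
$$
By Lemma B.1, (8) and $\lambda_k\le C\kappa_k$,
$$
|p(w)-\tilde p(w)|\le C\delta\Big(\tilde p(w)+\sum_{i=1}^tp(w_{<i})\tilde p(w_{>i})+p(w)\Big).
$$
Let $\rho_t=\sup_{|w|=t}\tilde p(w)/p(w)$, which is finite. Lemma A.1(a) gives $p(w_{<i})p(w_{>i})\le Cp(w)$. For small $\delta$ it follows that $\rho_t\le2+C\delta\sum_{j<t}\rho_j$, and hence
$$
\rho_t\le2(1+C\delta)^t.\tag{10}
$$

We now use forgetting to remove the growth in $t$. Put $a=\tilde p(y|w)$ and $h_i=\tilde v_{w_{>i}y}-a\,\tilde v_{w_{>i}}$ for $0\le i\le t$. Subtract $a$ times (9) from (9) written for $wy$:
$$
\begin{aligned}
p(wy)-a\,p(w)={}&\langle u_\varnothing-\tilde u_\varnothing,h_0\rangle+\sum_{i=1}^t\big\langle u_{w_{<i}},(A-\tilde A)(w_i)h_i\big\rangle\\
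&+\big\langle u_w,(A-\tilde A)(y)\tilde v_\varnothing\big\rangle+\langle u_{wy}-a\,u_w,v_\varnothing-\tilde v_\varnothing\rangle.
\end{aligned}\tag{11}
$$
The last two terms are at most $C\delta p(w)$ in absolute value.

For $i<t$ and $w'=w_{>i+1}$, (5) gives $h_i=\tilde F_2\tilde G(w_{i+1})(\tilde b_{w'y}-a\,\tilde b_{w'})$. Lemma A.1(a) and (c) then give $\|h_i\|\le C\tau^{t-i}\tilde p(w_{>i})$, which is also clear for $i=t$. On the other hand, Lemma B.1 gives $\|\Pi_kh_i\|\le C\lambda_k\tilde p(w_{>i})$. A weighted geometric mean of these bounds yields
$$
\|\Pi_kh_i\|\le C\tau^{\vartheta(t-i)}\kappa_k\,\tilde p(w_{>i}).
$$
The term of (11) containing $h_i$ is therefore at most $C\delta\tau^{\vartheta(t-i)}\rho_{t-i}\,p(w)$ in absolute value. Dividing by $p(w)$,
$$
|p(y|w)-\tilde p(y|w)|\le C\delta\Big(1+\sum_{j\ge0}\tau^{\vartheta j}\rho_j\Big).
$$
By (10), the series is bounded when $\delta$ is small. ∎

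**Lemma B.3.** *In the norm $\sup_y\|\cdot\|$, the set of possible functions $A_{kl}$ is covered by one ball of radius $C$. The logarithm of the number of balls of radius $\eta$ needed to cover it is at most $Cn_kn_l\eta^{-1/\alpha}$ under (H), and at most $\ell n_kn_l\log(1+C/\eta)$ under (F).*

*Proof.* Only the bound under (H), for $\eta\le C$, needs an argument. Choose $J\ge0$ with $2^{-Js}\asymp\eta$. By (6), $A_{kl}$ is within $C\eta$ of $\sum_{j\le J}\Pi_kF_2D_j(\cdot)F_1\Pi_l$. The $j$th summand lies in a ball of radius $C2^{-js}$ in a fixed space of matrix-valued piecewise polynomials, of dimension at most $Cn_kn_l2^{jd}$. Cover that ball at radius $\eta2^{j-J}$. The total error is at most $C\eta$, and the total logarithmic cardinality is at most
$$
Cn_kn_l\sum_{j\le J}2^{jd}(1+J-j)\le Cn_kn_l2^{Jd}.
$$
Rescaling $\eta$ finishes the proof. ∎

*Proof of Theorem V.1.* Choose radii $\eta_{kl}$ with $\sum_{k,l}\kappa_k\kappa_l\eta_{kl}\le C\delta$. Cover each block $A_{kl}$ at radius $\eta_{kl}$. Cover $\Pi_ku_\varnothing$ and $\Pi_kv_\varnothing$ at radius $\eta_{k0}$; up to a constant, the bound of Lemma B.3 for $A_{k0}$ applies to them too. By Lemma B.2, two models assigned the same balls are within $C\delta$ in $\Delta$. One model from each nonempty cell therefore gives a net.

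Under (H), choose $\vartheta$ and $a$ with $\alpha<a<(1-\vartheta)(\alpha+1/8)$, and set $\eta_{kl}=\delta2^{a(k+l)}$. The condition on the radii holds, and
$$
H(C\delta)\le C\delta^{-1/\alpha}\sum_{k,l\ge0}2^{(k+l)(1-a/\alpha)}\le C\delta^{-d/s}.
$$

Under (F), set $\eta_{kl}=\delta(\kappa_k\kappa_l)^{\vartheta-1}$. A block needs more than one ball only if $(\lambda_k\lambda_l)^{(1-\vartheta)^2}\ge\delta/C$. Since $(k+l)^2\le2(k^2+l^2)$, this forces
$$
k+l\le\frac{1+o(1)}{1-\vartheta}\sqrt{\frac{8\log(1/\delta)}{\log\ell}}.
$$
There are $O(\log(1/\delta))$ such blocks. Each costs at most $\ell^{k+l}$ times a power of $\log(1/\delta)$. Since $\vartheta$ is arbitrary, the result follows. ∎

## Appendix C: Upper Bounds in Theorem V.2

**Lemma C.1.** *Let $y_{1:T}$ be drawn from a model in $\mathcal M$, and let $(\mathcal Q,\Delta)$ be a pseudometric space with entropy $H$. For $Q\in\mathcal Q$, let $e_t(Q)$ be a function of $y_{1:t}$ with values in a normed space, and put $S(Q)=\sum_{t\le T}\|e_t(Q)\|^2$. Let $M(Q)$ be a random variable that is continuous in $Q$. Assume:*

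1. *$\|e_t(Q)\|\le C$ and $\|e_t(Q)-e_t(Q')\|\le\Delta(Q,Q')$. Altering the observations before time $t-i$ changes $e_t(Q)$ by at most $C\tau^i$.*
2. *$\mathbb E\exp\{\zeta M(Q)-C\zeta^2S(Q)\}\le1$ for $|\zeta|\le1$.*
3. *$\mathbb E\exp\{\zeta(M(Q)-M(Q'))\}\le\exp\{C\zeta^2T\Delta(Q,Q')^2\}$ for all real $\zeta$.*

*Then for all $a,\epsilon>0$,*
$$
\mathbb E\sup_Q\Big\{\frac a{48}\mathbb ES(Q)-aS(Q)-M(Q)\Big\}\le C_a\Psi(\epsilon),
$$
*where $\Psi(\epsilon)=1+T\epsilon^2+H(\epsilon)+\sqrt T\int_0^\epsilon\sqrt{H(u)}\,du$.*

*Proof.* We first control the lower tail of $S=S(Q)$ for fixed $Q$. Put $h_t=\|e_t(Q)\|^2$, and let $\mathcal F_j$ be generated by $y_{1:j}$. For $t>j$, set $i=\lfloor(t-j)/2\rfloor$. Then $h_t$ is within $C\tau^i$ of a function of $y_{t-i:t}$. By Lemma A.1(b), conditioning on $\mathcal F_j$ changes the law of $x_{t-i}$ by at most $C\tau^{t-i-j}$. So for a constant $C_0\ge\sup h_t$ and every $j$,
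$$
\sum_{t>j}\big|\mathbb E[h_t|\mathcal F_j]-\mathbb Eh_t\big|\le C_0.\tag{12}
$$

Split $\{1,\dots,T\}$ into consecutive intervals $I$ with $2C_0\le\sum_{t\in I}\mathbb Eh_t\le3C_0$, and a remainder whose sum is below $2C_0$. Let $I$ start at $j+1$, and put $S_I=\sum_{t\in I}h_t$. By (12), $C_0\le\mathbb E[S_I|\mathcal F_j]\le4C_0$ and
$$
\mathbb E[S_I^2|\mathcal F_j]=\mathbb E\Big[\sum_{t\in I}h_t\Big(h_t+2\sum_{t'\in I,\,t'>t}\mathbb E[h_{t'}|\mathcal F_t]\Big)\Big|\mathcal F_j\Big]\le36C_0^2.
$$
With $\zeta_0=1/(36C_0)$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\mathbb E[e^{-\zeta_0S_I}|\mathcal F_j]\le e^{-\zeta_0C_0/2}$. There are at least $(\mathbb ES-2C_0)/(3C_0)$ intervals, so
$$
\mathbb E\exp\{\zeta_0(\mathbb ES/6-S)\}\le C.\tag{13}
$$

Let $Q'$ be a point nearest to $Q$ in a minimal $\epsilon$-net. Then $S(Q)\ge S(Q')/2-T\epsilon^2$, and the same holds with $Q$ and $Q'$ exchanged. The expression under the supremum is thus at most
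$$
\frac a4\Big(\frac{\mathbb ES(Q')}6-S(Q')\Big)+\Big(-M(Q')-\frac a4S(Q')\Big)+|M(Q)-M(Q')|+2aT\epsilon^2.
$$
By (13) and condition 2, the first two terms have bounded exponential moments of some fixed positive order. Their expected maxima over the net are therefore at most $C_a(1+H(\epsilon))$. Condition 3 says that $M$ has sub-Gaussian increments for the metric $C\sqrt T\Delta$. Dudley's inequality [24, Cor. 2.2.8] then gives
$$
\mathbb E\sup_{\Delta(Q,Q')\le\epsilon}|M(Q)-M(Q')|\le C\sqrt T\int_0^\epsilon\sqrt{H(u)}\,du.\qquad∎
$$

*Proof of the upper bounds.* Let $\mathcal Q\subset\mathcal M$, and define
$$
e_t(Q)=p(\cdot|y_{<t})-q(\cdot|y_{<t})\in L^2(dy),\qquad \xi_t=\log\frac{p(y_t|y_{<t})}{q(y_t|y_{<t})},\qquad M(Q)=\sum_t\big(\xi_t-\mathbb E[\xi_t|\mathcal F_{t-1}]\big).
$$
All predictive densities lie in $[1/B,B]$. Hence $\xi_t$ is bounded and $C$-Lipschitz in $Q$, and
$$
c\|e_t\|^2\le\mathbb E[\xi_t|\mathcal F_{t-1}]\le C\|e_t\|^2,\qquad\mathbb E[\xi_t^2|\mathcal F_{t-1}]\le C\|e_t\|^2.
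$$
Condition 1 follows from Lemma A.1(c). Condition 2 follows from $e^x\le1+x+Cx^2$ for bounded $x$, and condition 3 from Hoeffding's lemma, both applied conditionally at each step.

We have $\sum_t\xi_t\ge cS(Q)+M(Q)$ and $TD_T(P,Q)\le C\,\mathbb ES(Q)$. So every estimator $\hat Q$ with values in $\mathcal Q$ satisfies
$$
T\,\mathbb E\,D_T(P,\hat Q)\le C\Psi(\epsilon)+C\Big(\mathbb E\log\frac{p(y_{1:T})}{\hat q(y_{1:T})}\Big)_+.\tag{14}
$$

Under (H), take $\epsilon=T^{-s/(2s+d)}$. If $s>d/2$ and $\mathcal Q=\mathcal M$, Theorem V.1 gives $\Psi(\epsilon)\le CT\epsilon^2$. For a near-maximizer of the likelihood, the last expectation in (14) is at most $1$.

For general $s$, maximize the likelihood over a minimal $\epsilon$-net of $\mathcal M$. Its entropy is at most $CT\epsilon^2$ at every radius, so again $\Psi(\epsilon)\le CT\epsilon^2$. Comparison with the net point nearest to $P$ bounds the last expectation by $CT\epsilon^2$.

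Under (F), take $\mathcal Q=\mathcal M$ and $\epsilon=T^{-1/2}$. Theorem V.1 and $\sqrt{\log(1/u)}\le\sqrt{\log(1/\epsilon)}+\sqrt{\log(\epsilon/u)}$ give $\Psi(\epsilon)\le\exp\{(2+o(1))\sqrt{\log\ell\,\log T}\}$. ∎

## Appendix D: Lower Bounds in Theorem V.2

Under (H), the class contains every i.i.d. model with an admissible density. Each forecast that $\hat Q$ makes along a fresh trajectory is then a density estimate based on fewer than $2T$ independent samples.

Take densities $1+\eta$, where $\eta$ is a sum of about $h^{-d}$ disjoint mean-zero bumps of width $h=T^{-1/(2s+d)}$, height $ch^s$ and random signs. The classical Assouad bound [25, Ch. 2] shows that every such estimate has average squared Hellinger risk at least $ch^{2s}$. The same is then true of its Kullback–Leibler risk, which proves the lower bound.

For (F), we need a new family of models. Let $\chi$ equal $1$ and $-1$ on two symbols and $0$ on the others. Put $K=2L+2$. For $t\ge K$, define the *context* $c_t\in\mathcal Y^L\times\mathcal Y^L$ to be $y_{t-K+1:t-1}$ with its middle symbol deleted.

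**Lemma D.1.** *There are numbers $\delta_L=\ell^{-L^2/2-O(L\log L)}$ with the following property. For every $0<\delta\le\delta_L$ and every $\omega:\mathcal Y^{2L}\to\{\pm1\}$, some $P_\omega\in\mathcal M$ has $p(y_{1:t})=1$ for $t<K$ and*
$$
p(y_{1:t})=p(y_{1:t-1})+\delta\,\omega(c_t)\chi(y_t)\,p(y_{1:t-K})\qquad(t\ge K).\tag{15}
$$

*Proof.* Choose $\beta\in(0,1)$ with $[1-\beta,1+\ell\beta]\subset[1/\sigma,\sigma]\cap[1/B,B]$.

Build a graph with a prefix node and a separate suffix node for each word of length $0,\dots,L$. The empty prefix is the root $o$. For each symbol $z$, define a matrix $W(z)$ whose only nonzero entries are the following edges.

| Edge | Weight |
|---|---|
| prefix $u$ of length $j<L$ to prefix $uz$ | $\pm\gamma\ell^{-j/2}$ |
| prefix $u$ to suffix $v$, both of length $L$ | $\Theta(u,v)$ |
| suffix $zv$ to suffix $v$ of length $j<L$ | $\pm\gamma\ell^{-j/2}$ |
| empty suffix to $o$ | $\beta\chi(z)/3$ |

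We require $|\Theta|\le\beta\ell^{-2L}/3$. The signs and $\gamma$ are chosen below.

There are at most $4\ell^L$ nodes. Assign them distinct columns $\xi_a$ of a Sylvester–Hadamard matrix of order $R\le8\ell^L$, with $\xi_o\equiv1$. Let $\mathcal X=\{1,\dots,R\}\times\mathcal Y$, let $\mu=\pi$ be uniform, and set
$$
f\big((i,z),(i',z')\big)=1+\sum_{a,a'}\xi_a(i)W_{aa'}(z')\xi_{a'}(i'),\qquad g(y|(i,z))=1-\beta+\beta\ell\,\mathbf 1\{y=z\}.
$$
Averaging $f$ over $i'$ leaves only the terms with $a'=o$, and $\chi$ has mean zero. So $f$ integrates to one.

Choose the signs independently at random. For fixed $(i,i',z')$, the signed edges contribute a Rademacher sum of variance $2L\gamma^2$. By Hoeffding's inequality, its absolute value exceeds $\beta/3$ with probability at most $2\exp\{-\beta^2/(36L\gamma^2)\}$. Take $\gamma=c/L$ with $c$ small. A union bound over the $R^2\ell$ triples gives signs for which this never happens. The other two edge types contribute at most $\beta/3$ each. Thus $|f-1|\le\beta$, and the model belongs to $\mathcal M$.

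By orthonormality of the columns, the density of the hidden symbols $z_{1:t}$ is
$$
\Big[\prod_{j=1}^t\big(e_oe_o^{\mathsf T}+W(z_j)\big)\Big]_{oo},
$$
where $e_o$ is the coordinate vector of the root. A closed walk from $o$ consists of loops of weight one and excursions of length exactly $K$. So this density is a sum, over families of disjoint windows of length $K$, of products of window weights. A window with context $(u,v)$ and last symbol $z$ has weight
$$
a_L\,\epsilon(u,v)\,\Theta(u,v)\chi(z),\qquad a_L=\tfrac\beta3\gamma^{2L}\ell^{-L(L-1)/2},
$$
where $\epsilon(u,v)$ is a fixed sign.

Passing from $z_{1:t}$ to $y_{1:t}$ applies $\mathsf Kh=\beta h+(1-\beta)\int h\,dy$ in each coordinate. This operator fixes constants, so it acts on each window separately. Also $\mathsf K\chi=\beta\chi$, and $\mathsf K^{-1}$ has norm at most $2/\beta$ for the sup norm. Choose
$$
\Theta=\frac{\delta}{\beta a_L}\,\epsilon\cdot(\mathsf K^{-1})^{\otimes2L}\omega.
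$$
The observed window weight is then $\delta\omega(u,v)\chi(y)$. The constraint on $\Theta$ holds for
$$
\delta\le\delta_L:=\tfrac13\beta^2a_L(\beta/2)^{2L}\ell^{-2L}.
$$
Splitting the sum according to whether a window ends at time $t$ gives (15). ∎

*Proof of the lower bound under (F).* Fix $\vartheta\in(0,1)$ and a small $c_0>0$. Put
$$
L=\big\lfloor(1-\vartheta)\sqrt{\log T/\log\ell}\big\rfloor,\qquad J=\ell^{2L},\qquad\delta^2=c_0J/T.
$$
For large $T$ we have $\delta\le\delta_L$ and $K^2\delta^2\le1/J$. Induction in (15) shows that $|p_\omega(y_t|y_{<t})-1|\le2\delta$ and that, for $t\ge K$,
$$
p_\omega(y_t|y_{<t})=1+\delta\,\omega(c_t)\chi(y_t)\,r_t,\qquad r_t=\frac{p_\omega(y_{1:t-K})}{p_\omega(y_{1:t-1})}=1+O(K\delta)\in[\tfrac12,2].\tag{16}
$$
In particular, given $y_{1:t-K}$, the next $K-1$ symbols have density in $[1/2,2]$.

Let $\omega$ and $\omega'$ differ only at the context $\bar c$. By (16), the expected divergence between their forecasts at any one time is at most
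$$
C\delta^2\big(P_\omega(c_t=\bar c)+K^2\delta^2\big)\le C\delta^2/J.
$$
For small $c_0$, the divergence between the joint laws of the training and fresh trajectories is therefore at most $1/2$. By Pinsker's inequality these laws have overlap at least $1/2$, where the overlap is the integral of the minimum of the two densities.

Fix a time $t\ge K$ on the fresh trajectory. The preceding bound also holds for the marginal laws up to time $t-K$. Hence the two laws of the data available to the forecaster at time $t$ have overlap at least $1/(4J)$ on the event $c_t=\bar c$.

On that event, the two true forecasts give $\chi$ expectations of opposite signs and of size at least $\delta/\ell$. By Pinsker's inequality, their divergences from any single forecast sum to at least $c\delta^2$.

Average over $\omega$, pairing it with $\omega'$, and sum over the $J$ contexts. The average risk at time $t$ is then at least $c\delta^2$. Since $K=o(T)$, we get $R_T\ge cJ/T$. Letting $\vartheta\downarrow0$ completes the proof. ∎

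## Appendix E: Proofs of Theorems V.3 and V.4

**Lemma E.1.** *For every $Q_\theta\in\mathcal M$ and every $y_{1:T}$, the bootstrap filter satisfies $\mathcal L_N\ge\log q_\theta(y_{1:T})-CT/N$.*

*Proof.* Let $\eta_t$ be the empirical measure of the particles at time $t$ before weighting. In the model $Q_\theta$, put $g_t=g(y_t|\cdot)$ and $k_t=g_tb_{y_{t+1:T}}$. Define
$$
\Gamma_0=q_\theta(y_{1:T}),\qquad\Gamma_t=\eta_t(k_t)\prod_{j<t}\eta_j(g_j).
$$
Then $\Gamma_T$ is the particle likelihood estimate.

Given the past, the particles at time $t$ are i.i.d. The mean of $k_t$ under their law is $\Gamma_0$ for $t=1$, and $\eta_{t-1}(k_{t-1})/\eta_{t-1}(g_{t-1})$ otherwise. So $\Gamma_t/\Gamma_{t-1}$ is an average of $N$ conditionally independent variables of mean one. By Lemma A.1(a), they lie in $[c,C]$. On that interval $\log x\ge x-1-C(x-1)^2$, so $\mathbb E\log(\Gamma_t/\Gamma_{t-1})\ge-C/N$. Summing over $t$ proves the lemma. ∎

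*Proof of Theorem V.3.* By (1) and Lemma E.1, every $\theta$ satisfies
$$
\log q_{\hat\theta}(y_{1:T})\ge\mathcal L_N(\hat\theta,\hat\phi)\ge\log q_\theta(y_{1:T})-CT/N-T\varrho.
$$
Inserting this in (14), with $\mathcal Q=\mathcal M$, gives the risk bound. It also applies to the class with constant $2B$.

For the last claim, we show that $P$ is a $\Delta$-limit of flow-based models in that class. It suffices to make $p(w)$ converge for each fixed word. Indeed, (H) makes the likelihoods equicontinuous on words of any given length, and Lemma A.1(c) reduces long words to their final segments.

Choose a Borel map $[0,1]^{d_{\mathcal X}}\to\mathcal X$ that sends the uniform law to $\mu$, and pull back $f$ and $g$. On a small cube $I$, replace $f(x,\cdot)$ by the pulled-back density of $x_1$, and start the chain uniformly in $I$. This preserves both assumptions and changes each $p(w)$ by $O(|I|)$.

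Next, convolve all three densities in their state variables with a periodic heat kernel. This preserves normalization and all bounds, and each $p(w)$ converges as the bandwidth vanishes.

Finally, average $g((1-2h)y+h\mathbf 1+hz\,|\,x)$ over a smooth density for $z$ supported in $[-1,1]^d$, and renormalize. As $h\to0$ the result converges uniformly to $g$, and it eventually satisfies Assumption V.2 with $2B$. All densities are now smooth and positive, so the model is flow-based. ∎

*Proof of Theorem V.4.* We first bound the entropy of the filter means. Enlarge the observation space to $[0,1]^d\times\{-1,0,1\}$, with measurement density
$$
g'((y,i)|x)=g(y|x)\big(1+i\,\psi(x)/2\big).
$$
Appendix B uses the observation space only through the piecewise polynomial approximation (6), so it applies to these three copies of the cube. Let $w^0$ be the word $w$ with $0$ attached to every letter. Then
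$$
\Phi(wy)=2\Big(\frac{p'((y,1)|w^0)}{p'((y,0)|w^0)}-1\Big).
$$
Hence the class of all filter means has sup-norm entropy at most $C\epsilon^{-d/s}$.

For a candidate $\tilde\Phi$ in this class, put $e_t=(\tilde\Phi-\Phi)(y_{1:t})$ and $\varepsilon_t=z_t-\Phi(y_{1:t})$. Its excess training error is $S+M$, where $S=\sum_te_t^2$ and $M=-2\sum_t\varepsilon_te_t$. Condition 1 of Lemma C.1 follows from Lemma A.1(b).

The residuals $\varepsilon_t$ are correlated, so we write $\varepsilon_t=\sum_{j\ge0}\varepsilon_{t,j}$, with
$$
\varepsilon_{t,j}=\mathbb E[z_t\mid y_{1:t},x_{0:t-j}]-\mathbb E[z_t\mid y_{1:t},x_{0:t-j-1}].
$$
State sequences with a negative endpoint are empty. Lemma A.1(b) gives $|\varepsilon_{t,j}|\le C\tau^j$.

Fix $j$ and a residue class $I$ of times modulo $j+1$. For $t\in I$, condition on $(y_{1:t},x_{0:t-j-1})$. Then $\varepsilon_{t,j}$ has mean zero, while $e_t$ and all earlier terms of the class are determined. Hoeffding's lemma gives, for all real $\zeta$,
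$$
\mathbb E\exp\Big\{\zeta\sum_{t\in I}\varepsilon_{t,j}e_t-C\zeta^2\tau^{2j}\sum_{t\in I}e_t^2\Big\}\le1.
$$
Take $a_j\propto\tau^j$ with $\sum_j(j+1)a_j=1$. Replace $\zeta$ by $\zeta/a_j$, and apply Jensen's inequality over all pairs $(j,I)$ with weights $a_j$. Since $\sum_j\tau^{2j}/a_j<\infty$,
$$
\mathbb E\exp\Big\{\zeta\sum_t\varepsilon_te_t-C\zeta^2\sum_te_t^2\Big\}\le1.
$$
This holds for any bounded functions $e_t$ of $y_{1:t}$, so it gives both conditions 2 and 3.

Apply Lemma C.1 with $a=1$ and $\epsilon=T^{-s/(2s+d)}$. If $s>d/2$, use the whole class, where the excess training error of the estimator is at most $1$. Otherwise use least squares over a minimal $\epsilon$-net, where the expected excess is at most $T\epsilon^2$. In both cases $\Psi(\epsilon)\le CT\epsilon^2$, which proves the upper bound.

For the lower bound, take i.i.d. uniform states $x_t\in\{\pm1\}$, with $\psi(x)=x$ and $g(y|x)=1+x\eta(y)$, where $\eta$ is the sum of bumps from Appendix D. Then $y_t$ is uniform and $\Phi(y_{1:t})=\eta(y_t)$. This is i.i.d. regression with binary responses, and the same Assouad bound gives risk at least $cT^{-2s/(2s+d)}$. ∎
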